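# ONE RESCALING WITH RANDOM WEIGHTS ATTAINS THE SPERNER BOUND ASYMPTOTICALLY IF AND ONLY IF THERE ARE AT MOST FOUR CRITERIA

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 06A07, 39B22.

When a multicriteria problem has finitely many valuations, its criteria can be rescaled so that every efficient valuation minimizes some linear convolution. V. A. Emelichev and O. A. Yanushkevich [1] did this with one explicit exponential or power, following a construction with several powers by R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan [2]. Later work describes the weights belonging to each efficient valuation of a given instance [3, 4], treats more general rescalings [5], bounds the regret of random weights [6, 7], or chooses the scalar problems adaptively [8, 9].

The tests of [1] assert that suitable weights exist. We ask how many weights must be tried, and how much a better rescaling can save. There are $n$ criteria with $m$ grades each, where $n$ is fixed and $m\to\infty$. The rescaling and a distribution of weights are chosen before the instance is seen. Their cost is the worst-case expected number of independent trials needed to find a prescribed efficient valuation. An elementary lower bound is the Sperner bound $W$, the size of a largest antichain of the grid. We prove the following.

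- No exponential or power rescaling costs less than $(1-o(1))m^{n-1}$, and this is sharp. Asymptotically this is $\frac43W$ for $n=3$, $\frac32W$ for $n=4$, and about $\sqrt{\pi n/6}\,W$ for large $n$ (Theorem 1).
- For $n\le4$ the cost $(1+o(1))W$ is attainable. For $n=3,4$ an explicit trigonometric rescaling attains it (Theorem 2).
- For each $n\ge5$, all increasing rescalings, even different ones for different criteria, miss $W$ by a constant factor. That factor can be made $1+O(n^{-2})$ (Theorem 3).

To our knowledge, this cost has not been optimized over rescalings before.

Let $n\ge2$, $m\ge3$, $N_n=\{1,\dots,n\}$ and $G=\{0,1,\dots,m-1\}^n$. All criteria are minimized. For a set of valuations $Y\subseteq G$, the Pareto set $P(Y)$ consists of those $y\in Y$ for which no other $z\in Y$ satisfies $z\le y$. Its elements are called efficient.

A *scale* is a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of strictly increasing real functions on $\{0,\dots,m-1\}$. A vector $\lambda$ of positive weights gives the convolution

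$$F_\lambda(y)=\sum_{i=1}^n\lambda_i\varphi_i(y_i),$$

whose minimizers on $Y$ are efficient. Adding constants to the $\varphi_i$ does not change the minimizers. The *cost* of a scale and the optimal cost are

$$K(\varphi)=\inf_{\mathsf P}\ \max_{Y\subseteq G,\ y\in P(Y)}\ \frac1{\mathsf P\{\lambda: F_\lambda(y)=\min_YF_\lambda\}},\qquad K(n,m)=\inf_\varphi K(\varphi),$$

where $\mathsf P$ ranges over probability distributions of $\lambda$. Thus $K(\varphi)$ is finite exactly when $\varphi$ gives a necessary and sufficient test of efficiency for every $Y\subseteq G$. By [1, Theorem 1], the scale $\varphi_i(k)=a^k$ with $a\ge n$ does so.

We say that $\lambda$ *serves* $y\in G$ if

$$F_\lambda(y)\le F_\lambda(z)\quad\text{for all } z\in G \text{ with } z\not\le y. \tag{1}$$

The largest set in which $y$ is efficient is $\{y\}\cup\{z\in G:z\not\le y\}$. Hence $K(\varphi)$ is the least total mass of a measure on weight vectors under which the servers of each $y\in G$ have mass at least 1. This is a finite linear program, so a finite cost is attained by a finitely supported measure. In particular, a fixed list of weights that yields $P(Y)$ for every $Y\subseteq G$ has at least $K(\varphi)$ members. Our lower bounds allow ties in (1), and our constructions make (1) strict.

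Write $|x|=x_1+\dots+x_n$ for a vector $x$, and let $e_i$ be the unit vectors. Let $W=W(n,m)$ be the number of $y\in G$ with $|y|=\lfloor n(m-1)/2\rfloor$.

Put $Q=[0,1]^n$ and $Q^\circ=(0,1)^n$. Let $\nu_\sigma$ be the measure $dx_1\cdots dx_{n-1}$ on the section $\{x\in Q:|x|=\sigma\}$. Its mass $f_n(\sigma)$ is the density of a sum of $n$ independent uniform variables on $[0,1]$, which is symmetric and unimodal. For the *middle section* put $\nu=\nu_{n/2}$ and $w_n=f_n(n/2)$. Lattice point counting and the local limit theorem give

$$W=(w_n+o(1))m^{n-1},\qquad w_2=1,\quad w_3=\tfrac34,\quad w_4=\tfrac23,\quad w_n\sim\sqrt{6/(\pi n)}.$$

The first lemma is the usual chain–antichain argument.

**LEMMA 1.** *If one vector $\lambda$ serves two incomparable points, then both are unit vectors. Consequently $K(n,m)\ge W$.*

*Proof.* Let $y,z$ be these points, with $y_i>z_i$ and $z_j>y_j$. By (1) and monotonicity,

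$$F_\lambda(y)\le F_\lambda((y_j+1)e_j)\le F_\lambda(z)\le F_\lambda(y).$$

So $z=(y_j+1)e_j$, and likewise $y=(z_i+1)e_i$. Hence $y=e_i$ and $z=e_j$. Since $\lfloor n(m-1)/2\rfloor\ge2$, each $\lambda$ serves at most one of the points counted by $W$. ∎

For upper bounds we use a classical idea. A convolution of high powers behaves like Germeyer's weighted maximum [10], whose level sets have their corners on a curve determined by the weights. We choose the scale so as to shape these curves.

Let $r$ be smooth on $[0,1]$ and positive on $(0,1)$, with simple zeros at 0 and 1. Put

$$T(u)=\int_{1/2}^u\frac{d\xi}{r(\xi)},\qquad R(x)=\sum_ir(x_i),\qquad v_i(x)=\frac{r(x_i)}{R(x)},$$

$$\Omega=\{x\in Q^\circ:(|x|-n/2)\operatorname{div}v(x)>0\},\qquad \Delta(r)=\int_\Omega|\operatorname{div}v|\,dx.$$

**LEMMA 2.** *Let $b=b(m)$ satisfy $b/m\to\infty$. The scale given by $\varphi_i(0)=0$ and $\varphi_i(k)=e^{bT(k/m)}$ for $k\ge1$ has*

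$$K(\varphi)\le(w_n+\Delta(r)+o(1))\,m^{n-1}.$$

*Proof.* To $t=(t_1,\dots,t_{n-1},0)$ assign the weights $\lambda_i=e^{-bt_i}$ and the trajectory

$$x_i(s)=T^{-1}(t_i+s),\qquad s\in\mathbb R.$$

Then $\partial_sx_i=r(x_i)$, and $(t,s)$ are coordinates on $Q^\circ$. With $\Pi=\prod_ir(x_i)$, $\Phi=\Pi/R$ and $\sigma=|x|$, we have

$$dx=\Pi\,dt\,ds=\Phi\,dt\,d\sigma,\qquad \partial_s\Phi=\Pi\operatorname{div}v.$$

In particular, $\Phi\,dt=d\nu$ on the middle section. As a trajectory is followed away from that section in either direction, $\Phi$ increases only inside $\Omega$. Therefore $\theta(t)=\sup_s\Phi(t,s)$ satisfies

$$\int\theta\,dt\le w_n+\Delta(r). \tag{2}$$

Put $\eta=m(\max r)(\ln n)/b$, which tends to zero. For $y\in G$ consider the open box

$$B_y=\prod_i\Big(\frac{y_i+\eta}m,\ \frac{y_i+1}m\Big).$$

If a trajectory lies in $B_y$ at time $s$, then $\lambda_i\varphi_i(y_i)<e^{bs}/n$ for all $i$, whereas $\lambda_i\varphi_i(k)>e^{bs}$ for $k>y_i$. So its weight vector serves $y$.

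A trajectory crosses at most one of the $n$ open lower faces of $B_y$, and it enters $B_y$ when it does. On the $i$-th face, surface measure equals $(\Pi/r(x_i))\,dt$. Thus $\Phi\,dt$ is $v_i$ times surface measure there. The trajectories meeting $B_y$ therefore have $\theta\,dt$-mass at least

$$\sum_i\int_{\text{$i$-th lower face}}v_i. \tag{3}$$

Suppose that $B_y$ is at distance at least $m^{-3/4}$ from all vertices of $Q$. On this box $R\ge cm^{-3/4}$ and $\nabla v_i=O(1/R)$, so each $v_i$ varies by $O(m^{-1/4})$. Since $\sum v_i=1$, the sum (3) is $(1-o(1))m^{1-n}$, uniformly in $y$.

Multiplying $\theta\,dt$ by $(1+o(1))m^{n-1}$ thus serves all these points with mass at least 1. For each of the remaining $O(m^{n/4})=o(m^{n-1})$ boxes, add a unit mass on one trajectory through it. Now (2) gives the result. ∎

For lower bounds we must pass to the limit along arbitrary scales, which need have no regularity. Call a scale *log-concave* if each sequence $\ln(\varphi_i(k)-\varphi_i(0))$, $1\le k\le m-1$, is concave.

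Let $\Gamma$ be the set of coordinatewise nondecreasing paths $\gamma:[0,n]\to Q$ with $|\gamma(\sigma)|=\sigma$. Their coordinates are 1-Lipschitz, so $\Gamma$ is compact in the uniform metric. Put $E=N_n\times(0,1)$. With a function $q:E\times E\to[0,\infty]$ we associate the following functions on $Q^\circ$:

$$q_{ij}(x)=q\big((i,x_i),(j,x_j)\big),\qquad v_i=\Big(1+\sum_{j\ne i}q_{ji}\Big)^{-1}. \tag{4}$$

**LEMMA 3.** *Let $\varphi^m$ be scales, for an infinite set of values of $m$, with $K(\varphi^m)/m^{n-1}\to\kappa<\infty$. There are a measure $\mu$ of mass $\kappa$ on $\Gamma$ and a Borel function $q$ with the following properties.*

*(a) For each $\sigma$, the image $\mu_\sigma$ of $\mu$ under $\gamma\mapsto\gamma(\sigma)$ satisfies $\mu_\sigma\ge\nu_\sigma$.*

*(b) Each $\gamma\in\operatorname{supp}\mu$ satisfies $\gamma'(\sigma)=v(\gamma(\sigma))$ for almost all $\sigma$ with $\gamma(\sigma)\in Q^\circ$.*

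*(c) Almost everywhere in $Q$ we have $\sum v_i=1$, and $q_{ij}=v_i/v_j$ whenever $i\ne j$ and $v_i+v_j>0$.*

*(d) The relation $q(p,p')>0$ on $E$ is transitive.*

*(e) If the scales are log-concave, then $v_i$ is nondecreasing in $x_i$.*

*Proof.* Normalize $\varphi_i^m(0)=0$. Let $T_i^m$ interpolate linearly the values

$$T_i^m(k/m)=\ln\varphi_i^m(k),\qquad 1\le k\le m-1,$$

with its two extreme pieces prolonged. It is an increasing bijection of $\mathbb R$. Given $\lambda$, truncate each coordinate of the curve $x_i=(T_i^m)^{-1}(s-\ln\lambda_i)$ to $[0,1]$, and parametrize the result by $|x|$. This gives a path $\gamma_\lambda\in\Gamma$. Along any of its arcs in $Q^\circ$, all the functions $T_i^m(x_i)$ have the same increment.

Suppose that $\lambda$ serves an *inner* point $y\in\{1,\dots,m-2\}^n$. Comparing $y$ with $(y_i+1)e_i$ gives

$$\lambda_i\varphi_i^m(y_i)\le F_\lambda(y)\le\lambda_i\varphi_i^m(y_i+1)\qquad\forall i\in N_n.$$

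So at $s=\ln F_\lambda(y)$ the curve lies in $\prod_i[y_i/m,(y_i+1)/m]$. Hence $\gamma_\lambda(|y|/m)=y/m+O(1/m)$. By Lemma 1, $\lambda$ serves at most one inner point for each value of $|y|$. For continuous $g\ge0$ it follows, uniformly in $\lambda$, that

$$\frac1m\sum_{y\text{ inner, served by }\lambda}g(y/m)\le\int_0^ng(\gamma_\lambda(\sigma))\,d\sigma+o(1).$$

Take a finitely supported optimal measure for $\varphi^m$, transfer it to $\Gamma$, and divide it by $m^{n-1}$. Pass to a subsequence along which these measures converge weakly to a measure $\mu$. Integrating the last inequality gives

$$\int_Qg\,dx\le\int_0^n\!\!\int g\,d\mu_\sigma\,d\sigma.$$

We may multiply $g$ by any continuous nonnegative function of $|x|$. Both $\int g\,d\nu_\sigma$ and $\int g\,d\mu_\sigma$ are continuous in $\sigma$, so (a) follows.

For $p=(i,u)\in E$ put

$$\ell_m(p,\delta)=T_i^m(u+\delta)-T_i^m(u-\delta).$$

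Call a rational $c>0$ *admissible* for $(p,p')$ if, for every sufficiently small rational $\delta>0$, the inequality

$$\ell_m(p,c\delta)\le\ell_m(p',\delta)$$

holds for all sufficiently large $m$ in the subsequence. Let $q(p,p')$ be the supremum of the admissible numbers, or 0 if there are none. All quantifiers can be taken countable, so $q$ is Borel.

If $c$ is admissible for $(p,p')$ and $c'$ for $(p',p'')$, then $cc'$ is admissible for $(p,p'')$. This proves (d). For log-concave scales, $\ell_m((i,u),\delta)$ is nonincreasing in $u$. The same is then true of $q(p,(i,u))$, which proves (e).

Now let $\gamma\in\operatorname{supp}\mu$ have derivative $d$ at $\sigma$, with $x=\gamma(\sigma)\in Q^\circ$. The path $\gamma$ is a uniform limit of paths $\gamma_{\lambda^m}$. Suppose that $\alpha,\beta>0$ and $\alpha d_j<\beta d_i$. Choose $h>0$ with $hd_i>\alpha$ and $hd_j<\beta$.

For small $\delta$, and then large $m$, consider the arc of $\gamma_{\lambda^m}$ over $[\sigma-h\delta,\sigma+h\delta]$. It lies in $Q^\circ$. Its $i$-th coordinate covers $[x_i-\alpha\delta,x_i+\alpha\delta]$, and its $j$-th coordinate stays in $(x_j-\beta\delta,x_j+\beta\delta)$. Equality of the increments yields

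$$\ell_m((i,x_i),\alpha\delta)<\ell_m((j,x_j),\beta\delta).$$

Let $d_i+d_j>0$. Taking $(\alpha,\beta)=(c,1)$ shows that every positive rational $c<d_i/d_j$ is admissible for $((i,x_i),(j,x_j))$. Exchanging $i$ and $j$ and taking $(\alpha,\beta)=(1,c)$ shows that no $c>d_i/d_j$ is admissible. Thus $q_{ij}(x)=d_i/d_j$.

Since $\sum d_i=1$, formula (4) gives $d=v(x)$. This proves (b), and it proves the identities in (c) at every such point $x$. By (a), the Borel set where those identities fail has Lebesgue measure zero. ∎

The next three lemmas show that $\kappa=w_n$ is impossible for $n\ge5$. We identify the interior of the middle section with an open set $D\subset\mathbb R^{n-1}$ by putting $x_n=n/2-x_1-\dots-x_{n-1}$. Let

$$H(u)=f_{n-1}(n/2-u)-f_{n-1}(n/2),\qquad 0\le u\le1.$$

This function is symmetric about $1/2$ and vanishes at both ends. It is concave, because unimodality gives

$$f_{n-1}''(\tau)=f_{n-2}'(\tau)-f_{n-2}'(\tau-1)\le0\qquad\text{for } n/2-1\le\tau\le n/2.$$

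**LEMMA 4.** *Suppose that $n\ge5$ and $\kappa=w_n$ in Lemma 3. Then*

$$\int v_i\,\mathbf 1_V(x_i)\,d\nu=\int_VH\quad\text{for all } i\in N_n\text{ and Borel }V\subseteq(0,1), \tag{5}$$

$$\sum_{i<n}\int_Dv_i\,\partial_ig=0\quad\text{for all } g\in C_c^\infty(D). \tag{6}$$

*Moreover, there are Borel functions $r_i:(0,1)\to(0,\infty)$ such that, $\nu$-almost everywhere,*

$$v_i(x)=\frac{r_i(x_i)}{r_1(x_1)+\dots+r_n(x_n)}. \tag{7}$$

*Proof.* We begin with a continuity principle. Let $\Psi$ depend continuously on $x\in Q$ and on finitely many Borel functions with values in the compact space $[0,\infty]$. Suppose that each of these functions depends on at most two coordinates. Then

$$\sigma\mapsto\int\Psi\,d\nu_\sigma\quad\text{is continuous.} \tag{8}$$

Indeed, by Lusin's theorem each Borel function agrees with a continuous one outside a planar set of small area. The two-dimensional marginals of $\nu_\sigma$ have densities at most 1. So the function in (8) is a uniform limit of continuous functions. The argument works in every dimension at least 3.

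By Lemma 3(a), $\mu_\sigma-\nu_\sigma$ is a nonnegative measure. Its mass is $w_n-f_n(\sigma)=O((\sigma-n/2)^2)$. For smooth $g$, integration of Lemma 3(b) along the paths therefore gives

$$\int g\,d\nu_{n/2+\delta}-\int g\,d\nu=\int_{n/2}^{n/2+\delta}\!\!\int v\cdot\nabla g\,d\nu_\sigma\,d\sigma+O(\delta^2).$$

By (4) and (8), we obtain

$$\frac d{d\sigma}\int g\,d\nu_\sigma\Big|_{\sigma=n/2}=\int v\cdot\nabla g\,d\nu.$$

If $g=g(x_1,\dots,x_{n-1})$ has compact support in $D$, the left side is zero. This is (6). If $g$ depends on $x_i$ alone, the left side is

$$\int_0^1g(u)f_{n-1}'(n/2-u)\,du=\int_0^1g'H,$$

which proves (5). Summing (5) over $i$, and using Lemma 3(c) with (8), gives $\int_0^1H=w_n/n$. In particular, $H>0$ on $(0,1)$.

Call $U\subseteq E$ an *upper set* if $p\in U$ and $q(p',p)>0$ imply $p'\in U$. We claim that every Borel upper set is null or has full measure.

Put $V_j=\{u:(j,u)\notin U\}$, and let $\varepsilon_j$ be its measure. By Lemma 3(c), for almost all $x$ the conditions $x_i\notin V_i$ and $v_j(x)>0$ imply $x_j\notin V_j$. Thus

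$$\sum_jv_j\mathbf 1_{V_j}(x_j)=\prod_j\mathbf 1_{V_j}(x_j)$$

almost everywhere in $Q$. From (8) and (5) we get

$$\sum_j\int_{V_j}H=\nu(V_1\times\dots\times V_n). \tag{9}$$

We estimate both sides. Symmetry and concavity of $H$ give

$$\int_{V_j}H\ge2\int_0^{\varepsilon_j/2}H\ge\varepsilon_j^2\int_0^1H=\frac{w_n}n\varepsilon_j^2.$$

For the right side we use the Brascamp–Lieb–Luttinger inequality [11]. It states that an integral over $\mathbb R^k$ of a product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement. Hence $\nu(\prod V_j)\le\nu(\prod V_j^*)$, where $V_j^*$ is the interval of length $\varepsilon_j$ centred at $1/2$.

Looking at the coordinate of $x$ farthest from $1/2$, we see that, with indices taken modulo $n$,

$$\sum_{k=1}^n\prod_i\mathbf 1_{V^*_{i+k}}(x_i)\le\sum_{j=1}^n\prod_i\mathbf 1_{V_j^*}(x_i).$$

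The measure $\nu$ is invariant under permutations, and $\nu((V_j^*)^n)=w_n\varepsilon_j^{n-1}$ by scaling. Together with (9), this yields

$$\sum_j\varepsilon_j^2\le\frac n{w_n}\,\nu\Big(\prod_jV_j\Big)\le\sum_j\varepsilon_j^{n-1}.$$

So each $\varepsilon_j$ is 0 or 1. If one of them is 0, the middle term vanishes, and all are 0. The claim is proved.

By Lemma 3(d), each set $U_p=\{p':q(p',p)>0\}$ is an upper set. So is the Borel set $U^0=\{p:U_p\text{ is null}\}$. If $U^0$ had full measure, then $q=0$ almost everywhere, and (4) would give $\sum v_i=n$. Hence $U^0$ is null. The claim, applied to the sets $U_p$, now shows that $q>0$ almost everywhere.

By Lemma 3(c), all $v_i$ are therefore positive and $q_{ij}=v_i/v_j$ almost everywhere. By Fubini's theorem we may fix a value $u_0$ of $x_1$ for which this holds for almost all values of the other coordinates. For $j\ge2$ put $r_j(u)=q((j,u),(1,u_0))$. Then $q_{jk}=r_j(x_j)/r_k(x_k)$ almost everywhere for distinct $j,k\ge2$.

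It follows that the functions $r_j(x_j)q_{1j}$, $j\ge2$, agree almost everywhere. The $j$-th of them depends only on $(x_1,x_j)$, so their common value is a function $r_1(x_1)$. After changes on null sets, all $r_i$ are positive and finite. For all $i\ne j$ we now have $q_{ij}=r_i(x_i)/r_j(x_j)$ for almost every pair $(x_i,x_j)$, hence $\nu$-almost everywhere. Formula (4) gives (7). ∎

We next improve measurability to continuity and then to a Lipschitz condition. This is the customary order of steps for functional equations (see [12]).

**LEMMA 5.** *After changes on null sets, the functions $r_i$ of Lemma 4 extend continuously to $[0,1]$, vanish exactly at 0 and 1, and are locally Lipschitz on $(0,1)$. They satisfy*

$$\sum_{i\ne j}r_i'(x_i)\,r_j(x_j)=0\qquad\nu\text{-almost everywhere.} \tag{10}$$

*Proof.* Any coordinate may be the one eliminated in (6), so the indices play symmetric roles. We write the argument for $r_1$. Put

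$$S(\rho,\tau)=\int_{x_2+\dots+x_n=\tau}\frac{\rho}{\rho+r_2(x_2)+\dots+r_n(x_n)}\,dx_2\cdots dx_{n-1},$$

with all $x_j\in(0,1)$. By (5) and (7),

$$S(r_1(u),n/2-u)=H(u)$$

for almost all $u$. By (8), $S$ is continuous in $\tau$. As $\rho$ runs over $[0,\infty)$, it increases continuously and strictly from 0 towards $f_{n-1}(\tau)$. Since $0\le H(u)<f_{n-1}(n/2-u)$, the equation has a unique solution for every $u\in[0,1]$. That solution is continuous in $u$ and vanishes exactly where $H$ does. We take it as $r_1$.

Choose a smooth function $\beta\ge0$ that is positive exactly on $(1/4,3/4)$. Define $\widetilde S$ like $S$, with the additional factor $B=\prod_{j\ge2}\beta(x_j)$ in the integrand, and put

$$A(u)=\widetilde S(r_1(u),n/2-u).$$

Applying (6) to $g=\alpha(x_1)B$, with $\alpha\in C_c^\infty(0,1)$, gives $\left|\int\alpha'A\right|\le C\int|\alpha|$. Hence the continuous function $A$ is Lipschitz.

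Fix a compact interval $I$ with $[1/4,3/4]\subseteq I\subset(0,1)$. Let $\omega$ be the maximum of the moduli of continuity of the $r_j$ on $I$. With $h_j=\beta e^{-sr_j}$,

$$\widetilde S(\rho,\tau)=\int_0^\infty\rho e^{-\rho s}(h_2*\dots*h_n)(\tau)\,ds.$$

Given $\eta\in(0,1)$, take a smooth $\tilde r\ge0$ within $\eta$ of $r_2$, and put $\tilde h=\beta e^{-s\tilde r}$. We have three bounds:

- $\tilde h$ has Lipschitz constant at most $C_\eta(1+s)$;
- $|h_2-\tilde h|\le Cs\eta$;
- $h_3$ has modulus of continuity at most $C(\delta+s\omega(\delta))$.

Split $h_2=\tilde h+(h_2-\tilde h)$. Let a shift of $\tau$ act on $\tilde h$ in the first resulting term and on $h_3$ in the second. For $\rho$ in the compact interval $r_1(I)\subset(0,\infty)$ and $|\tau-\tau'|\le\delta$, we obtain

$$|\widetilde S(\rho,\tau)-\widetilde S(\rho,\tau')|\le C_\eta\delta+C\eta\,\omega(\delta),$$

where $C$ does not depend on $\eta$.

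The interval $[n/2-1,n/2]$ lies inside $((n-1)/4,\,3(n-1)/4)$. Hence $\partial_\rho\widetilde S\ge c>0$ for these $\rho$ and for $\tau\in[n/2-1,n/2]$. Since $A$ is Lipschitz, it follows, with new constants, that

$$|r_1(u)-r_1(u')|\le C_\eta\delta+C\eta\,\omega(\delta)\qquad(u,u'\in I,\ |u-u'|\le\delta).$$

The same holds for every $r_j$. Choosing $\eta$ with $C\eta\le1/2$ gives $\omega(\delta)\le2C_\eta\delta$.

We may now integrate by parts in (6). In terms of the partial derivatives of (7) in the cube, the result is $\sum_{i<n}(\partial_i-\partial_n)v_i=0$. Since $\sum v_i=1$, this says that $\sum_{i\le n}\partial_iv_i=0$. Multiplication by $(\sum r_j)^2$ gives (10). ∎

**LEMMA 6.** *For $n\ge5$, no functions have all the properties listed in Lemma 5.*

*Proof.* Suppose that they exist, and write $d_i=r_i'(x_i)$. Apply $(\partial_1-\partial_2)(\partial_3-\partial_4)$ to (10) in the sense of distributions on $D$. Since $n\ge5$, both directions preserve the eliminated coordinate $x_n$. Only the terms with one index in $\{1,2\}$ and the other in $\{3,4\}$ survive. We obtain

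$$(d_1'-d_2')(d_3-d_4)+(d_1-d_2)(d_3'-d_4')=0. \tag{11}$$

The products here are tensor products of distributions, and the four variables are locally independent. The same identity holds for any four distinct indices.

We first show that the $r_i$ are analytic. Take small intervals around the coordinates of an interior point of the middle section. If every $d_i$ is almost everywhere constant on its interval, the $r_i$ are affine there.

Otherwise, say, $d_1$ is not constant. Then $d_1-d_2$ is a nonzero distribution. Testing (11) in $(x_1,x_2)$ gives $d_3'+cd_3=d_4'+cd_4$ for some constant $c$. The two sides depend on different variables, so both are constant, and $d_3,d_4$ are analytic. Permuting $2,\dots,n$ shows that $r_2,\dots,r_n$ are analytic on their intervals.

Now fix typical values of $x_2,\dots,x_{n-1}$. Equation (10) becomes a linear differential equation for $r_1$. Its coefficients are analytic, and the leading one is $\sum_{j\ge2}r_j>0$. So $r_1$ is locally analytic too. Every number in $(0,1)$ is the $i$-th coordinate of an interior point of the section. Hence all $r_i$ are analytic on $(0,1)$, and (11) holds throughout $(0,1)^4$.

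No $d_i$ is constant on $(0,1)$, because $r_i$ is positive inside and zero at both ends. Separating the variables in (11) therefore gives uniquely determined constants $c_{ij}=c_{ji}$ with

$$d_i'-d_j'=c_{ij}(d_i-d_j),\qquad c_{ij}=-c_{kl}\ \text{ for disjoint pairs.}$$

With five indices available,

$$c_{12}=-c_{34}=c_{15}=-c_{23}=c_{45}=-c_{12}.$$

Thus all $c_{ij}$ vanish, and all $r_i''$ equal the same constant. The boundary values force $r_i(u)=Cu(1-u)$, with a common $C>0$.

In the variables $z_i=1-2x_i$, equation (10) now says that $\sum z_i^3=0$ whenever $\sum z_i=0$ and $z\in(-1,1)^n$. This fails at $z=(\frac12,-\frac14,-\frac14,0,\dots,0)$. ∎

We turn to the known tests. The scales $a_i^k$ with $a_i>1$, and $(k+c_i)^{b_i}$ with $b_i>0$ and $c_i\ge0$, are log-concave. Indeed, $\varphi_i(k)-\varphi_i(0)$ is in each case either concave or the integral from 0 to $k$ of a log-concave function. So the next theorem covers the exponential and power rescalings of [1] and [2], for every choice of their parameters.

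**THEOREM 1.** *Fix $n\ge2$. Every sequence of log-concave scales satisfies*

$$K(\varphi)\ge(1-o(1))\,m^{n-1}\qquad(m\to\infty).$$

*For $\varphi_i(k)=a^k$ with $a\ge2^n$, a fixed list of at most $((m+1)^n-m^n)/n=(1+o(1))m^{n-1}$ weight vectors serves all of $G$.*

*Proof.* Suppose that $K(\varphi)/m^{n-1}\to\kappa<\infty$ along a subsequence, and apply Lemma 3. Fix $u_0\in(0,1)$. Along each path, $\max_ix_i$ increases from $u_0$ to 1. Where $x\in Q^\circ$ has a unique largest coordinate $x_i$, the rate of increase is almost always $v_i(x)$. Using (a), (b), and then (e), (c), we obtain

$$\kappa(1-u_0)\ge\int_{u_0}^1\sum_i\Big(\int_{[0,u]^{n-1}}v_i\big|_{x_i=u}\Big)du\ge\int_{u_0}^1\frac1u\Big(\int_{[0,u]^n}\sum_iv_i\Big)du=\int_{u_0}^1u^{n-1}du.$$

Letting $u_0\to1$ gives $\kappa\ge1$.

For the second assertion, write $y\in G$ in the unique form

$$y=z+k\mathbf 1+e_1+\dots+e_j,\qquad z\in\mathbb Z^n,\ \ |z|=0,\ \ k\in\mathbb Z,\ \ 0\le j<n,$$

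where $\mathbf 1=(1,\dots,1)$. Take $\lambda_i=a^{i/n-z_i}$. The terms of $F_\lambda(y)$ are $a^{k+l/n}$ for $l=j+1,\dots,j+n$. Since $a^{1/n}\ge2$, their sum is less than $a^{k+(j+n+1)/n}$. Increasing any coordinate of $y$ produces a term of at least this size. Hence $\lambda$ serves $y$.

Each $z$ has its own $n$ classes $z+e_1+\dots+e_j+\mathbb Z\mathbf 1$, $0\le j<n$. If one of them meets $G$, then all of them meet $\{0,\dots,m\}^n$. That grid meets exactly $(m+1)^n-m^n$ classes modulo $\mathbb Z\mathbf 1$, which gives the stated count. ∎

For $n\in\{3,4\}$ let

$$\varphi_i(k)=\left(\frac{\sin\frac{2\pi k}{nm}}{\sin\frac{2\pi(m-k)}{nm}}\right)^{b}\qquad\forall i\in N_n. \tag{12}$$

For four criteria this is simply $\tan^b\frac{\pi k}{2m}$.

**THEOREM 2.** *For $n=2,3,4$ we have $K(n,m)=(1+o(1))W$ as $m\to\infty$. For $n=3,4$ the scale (12) attains this whenever $b/m\to\infty$.*

*Proof.* The lower bound is Lemma 1. The case $n=2$ follows from Theorem 1, since $w_2=1$. For $n=3,4$ put $L=2\pi/n$ and

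$$r(u)=\cos(L(2u-1))-\cos L=2\sin(Lu)\sin(L(1-u)).$$

Then $T(u)$ is a positive multiple of $\ln\big(\sin(Lu)/\sin(L(1-u))\big)$, so (12) is a scale of Lemma 2. It suffices to show that $\Omega$ is empty.

Put $z_i=L(2x_i-1)$ and $Z=\sum z_i\in(-2\pi,2\pi)$. The number $\sin(Z/2)$ has the sign of $|x|-n/2$. Also,

$$R^2\operatorname{div}v=\sum_{i\ne j}r'(x_i)r(x_j)=-2L\,\Sigma,$$

where

$$\Sigma=\sum_{i<j}\sin(z_i+z_j)-(n-1)\cos L\sum_i\sin z_i.$$

We show that $\Sigma$ is $\sin(Z/2)$ times a nonnegative factor.

For $n=3$, put $\tau_i=\tan(z_i/2)\in[-\sqrt3,\sqrt3]$. Then

$$\Sigma=2\sin\frac Z2\sum_i\cos\Big(\frac Z2-z_i\Big)=2\sin\frac Z2\,\Big(\prod_i\cos\frac{z_i}2\Big)(3+\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3).$$

The last factor is affine in each $\tau_i$ and equals 0 or 12 at the vertices of $[-\sqrt3,\sqrt3]^3$. So it is nonnegative.

For $n=4$,

$$\Sigma=2\sin\frac Z2\Big(\cos\frac{z_1+z_2-z_3-z_4}2+\cos\frac{z_1-z_2+z_3-z_4}2+\cos\frac{z_1-z_2-z_3+z_4}2\Big).$$

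The sum of any two of these cosines has the form $2\cos\frac{z_i-z_j}2\cos\frac{z_k-z_l}2$. This is nonnegative because all $z_i\in[-\pi/2,\pi/2]$. Hence the sum of all three is nonnegative. ∎

The proof also gives the distribution of weights. Apart from an event of probability $o(1)$, reserved for the corners of the grid, one draws $\xi$ uniformly from the middle section and takes $\lambda_i=1/\varphi_i(m\xi_i)$, reading (12) for real arguments.

For larger $n$ let

$$\varphi_i(k)=\Big(\frac k{m-k}\Big)^b\qquad\forall i\in N_n. \tag{13}$$

**THEOREM 3.** *There is an absolute constant $C$ such that, for every $n\ge5$,*

$$1<\liminf_{m\to\infty}\frac{K(n,m)}{W}\le\limsup_{m\to\infty}\frac{K(n,m)}{W}\le1+\frac C{n^2}.$$

*The scale (13) satisfies the upper bound whenever $b/m\to\infty$.*

*Proof.* By Lemma 1 the lower limit is at least 1. If it were equal to 1, Lemma 3 would apply with $\kappa=w_n$. Lemmas 4 and 5 would then contradict Lemma 6.

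The scale (13) is that of Lemma 2 for $r(u)=u(1-u)$. Since $w_n$ has order $n^{-1/2}$, it remains to prove that $\Delta(r)=O(n^{-5/2})$. Put

$$z_i=1-2x_i,\qquad Z=\sum_iz_i,\qquad \bar z=\frac1R\sum_ir(x_i)z_i\in[-1,1].$$

Then $\operatorname{div}v=(Z-\bar z)/R$, and on $\Omega$ the number $Z$ lies strictly between 0 and $\bar z$. For $x$ uniform in $Q$, therefore,

$$\Delta(r)\le\mathsf E\Big[\frac{|\bar z|}R\,\mathbf 1_{\{|Z|<|\bar z|\}}\Big].$$

We have $\mathsf ER=n/6$, so by Hoeffding's inequality the event $R<n/12$ has probability at most $e^{-cn}$. By the inequality of the means,

$$\mathsf ER^{-2}\le\mathsf E\,\big(r(x_1)r(x_2)r(x_3)\big)^{-2/3}<\infty.$$

The Cauchy–Schwarz inequality shows that this event contributes $O(e^{-cn/2})$.

Split $N_n$ into two nearly equal parts $J_1,J_2$, and put

$$\zeta_h=\frac{24}n\Big|\sum_{i\in J_h}r(x_i)z_i\Big|,\qquad h=1,2.$$

The summands are independent, bounded and centred, so $\mathsf E\zeta_h^2=O(1/n)$. Given the coordinates in $J_h$, the variable $Z$ has density $O(n^{-1/2})$. On the event $R\ge n/12$ we have $|\bar z|\le\max(\zeta_1,\zeta_2)$. Its contribution is thus at most

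$$\frac{12}n\sum_h\mathsf E\big[\zeta_h\mathbf 1_{\{|Z|<\zeta_h\}}\big]=O(n^{-3/2})\sum_h\mathsf E\zeta_h^2=O(n^{-5/2}).\qquad∎$$

The strict inequality in Theorem 3 comes from compactness, and we do not determine the size of the gap. All the lower bounds also hold for fixed lists of weights. The upper bounds for the scales (12) and (13) are proved for random weights only.

We close with the classical result that explains why $W$ is the right standard of comparison.

**THEOREM 4.** [13] *The grid $G$ can be partitioned into $W$ chains.*

Extend one of these chains to a maximal chain. Put $\varphi_i(0)=0$, and put $\varphi_i(k)=2^t$ if the $i$-th coordinate reaches $k\ge1$ at step $t$. Take all weights equal to 1. The point $y$ reached at step $t$ has value below $2^{t+1}$, while every $z\not\le y$ has value at least $2^{t+1}$. So this one convolution serves the whole chain.

Thus $W$ convolutions suffice for every $n$ if the scale may change from trial to trial. By Theorems 2 and 3, a single scale with random weights asymptotically matches this cost exactly when $n\le4$.

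## REFERENCES

1. V. A. Emelichev and O. A. Yanushkevich, *Tests of efficiency for a discrete multicriteria optimization problem*, Rev. Anal. Numér. Théor. Approx. **27**, *2* (1998), 237–242.
2. R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan, *A relationship between optimality and efficiency in multicriteria 0-1 programming problems*, Computers & Operations Research **8**, *4* (1981), 241–247.
3. S. Helfrich, K. Prinz and S. Ruzika, *The weighted p-norm weight set decomposition for multiobjective discrete optimization problems*, J. Optim. Theory Appl. **202**, *3* (2024), 1187–1216.
4. S. Helfrich, T. Perini, P. Halffmann, N. Boland and S. Ruzika, *Analysis of the weighted Tchebycheff weight set decomposition for multiobjective discrete optimization problems*, J. Global Optim. **86** (2023), 417–440.
5. F. Neussel and O. Stein, *On supportedness-promoting image space transformations in multiobjective optimization*, Optimization (2026), doi:10.1080/02331934.2026.2680422.
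6. B. Paria, K. Kandasamy and B. Póczos, *A flexible framework for multi-objective Bayesian optimization using random scalarizations*, Proc. Conference on Uncertainty in Artificial Intelligence, 2019.
7. D. Golovin and Q. Zhang, *Random hypervolume scalarizations for provable multi-objective black box optimization*, arXiv:2006.04655 (2020).
8. K. Dächert and K. Klamroth, *A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems*, J. Global Optim. **61** (2015), 643–676.
9. L. Jiang, P. Sattigeri and L. Chen, *SURFACE: Preference distribution matching on Pareto fronts via scalarization steering*, arXiv:2611.17484 (2026).
10. Yu. B. Germeyer, *Introduction to the Theory of Operations Research*, Nauka, Moscow, 1971 (in Russian).
11. H. J. Brascamp, E. H. Lieb and J. M. Luttinger, *A general rearrangement inequality for multiple integrals*, J. Funct. Anal. **17** (1974), 227–237.
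12. A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, New York, 2005.
13. N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, *On the set of divisors of a number*, Nieuw Arch. Wiskunde (2) **23** (1951), 191–193.
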